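\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm E}
\newcommand{\bA}{\mathbf A}\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bh}{\mathbf h}\newcommand{\hh}{\widehat{\mathbf h}}
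\newcommand{\bv}{\mathbf v}
\newcommand{\bk}{\boldsymbol k}\newcommand{\br}{\boldsymbol r}
\newcommand{\Gam}{\boldsymbol\Gamma}\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\Sig}{\boldsymbol\Sigma}\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\Del}{\boldsymbol\Delta}\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\et}{\boldsymbol\eta}\newcommand{\ta}{\boldsymbol\tau}
\newcommand{\ze}{\boldsymbol\zeta}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\ga}{\boldsymbol\gamma}\newcommand{\vt}{\boldsymbol\vartheta}
\newcommand{\ep}{\boldsymbol\varepsilon}
\newcommand{\cH}{\mathcal H_N}\newcommand{\cB}{\mathcal B}

\title{\Large\bf A Short Proof of Asymptotic Normality\\ in the Hierarchical Group Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Zhang, Wu, Pu, Lan, and Feng (2026) study a hierarchical group factor model with $N$ units, $T$ dates, and a fixed characteristic design.
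They show that fixed blocks of a normalized local quasi-maximum likelihood estimator are asymptotically normal when $N=o(T^{1/2})$.
We give a short, self-contained proof under the same design, stability, rank, moment, curvature, and covariance conditions.
After rescaling, the criterion is a nonrandom function plus a linear form in $O(N)$ centered sample moments.
The normalization and the rank constraints are both governed by eigendecompositions of fixed size.
The theorem then follows from one moment inequality, Taylor's formula, and Lyapunov's central limit theorem.
The same decomposition proves their local consistency and rank-selection theorems for $N=o(T)$, each under its original conditions.
\end{abstract}

\section{Introduction}

How much probability is needed to justify inference in a factor model whose factors are portfolios of the responses themselves? The question arises in the Hierarchical Group Factor Model (HGFM) of \citet{zhang2026}. As in \citet{andreou2019}, units in known groups load on global and local factors. In the HGFM, however, the responses of group $s$ satisfy
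\begin{equation}\label{eq:model}
\bY_{s,t}=\mathbf B_s(\bC_g\bZ_{t-1}\bY_t)+\bU_s(\bC_{l,s}\bZ_{s,t-1}\bY_{s,t})+\ep_{s,t},
\end{equation}
where $\bY_t$ stacks all groups, and $\bZ_{t-1}$ and $\bZ_{s,t-1}$ hold observed characteristics. The system is simultaneous, its coefficient matrices have reduced rank, and the number of parameters grows with $N$.

\citet{zhang2026} analyze a local quasi-maximum likelihood estimator (QMLE). Their main inferential result is that, under Conditions~\ref{c1}--\ref{c8} below and $N=o(T^{1/2})$, each fixed loading row and each fixed column of characteristic coefficients is asymptotically normal. We prove this result with the same assumptions and growth rate. We also prove the consistency theorem on which it rests, and their theorem on rank selection. No result of that paper is used.

The proof has three ingredients. First, the residual of a unit is a linear combination of only $2K+1$ observable variables, where $K$ is the number of characteristics. The data therefore enter the criterion linearly, through a vector $\ze$ of $O(N)$ centered second moments. Adding variances gives $\E\|\ze\|^2=O(N/T)$, and this one bound controls every remainder. Second, in suitable coordinates the population criterion has three derivatives bounded independently of $N$. Third, the normalized factors are explicit functions of the coefficient matrices and their $K\times K$ Gram matrices, so they have bounded derivatives too. Multiplying the factors together gives a smooth map onto the rank-constrained set, which turns the first-order condition into an unconstrained one.

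The only earlier proof we know of is in the supplement to \citet{zhang2026}, which we have not seen. Their main text describes it as using a quadratic expansion of the quasi-likelihood, bounds on linear and quadratic forms, and control of a Hessian-replacement remainder over four types of blocks. Here no entry of a sample Hessian or third derivative is computed, and the four types of blocks are treated at once. We need no uniform law of large numbers, no Lagrange multipliers, and no perturbation bound for singular subspaces of growing dimension.

\paragraph*{Related literature.} We draw on three lines of work: likelihood theory in growing dimension, constrained estimation, and spatial quasi-likelihood.

The first is closest in method. \citet{portnoy1988} treats exponential families with $p$ parameters and $n$ observations, obtaining consistency when $p/n\to0$ and normality when $p^2/n\to0$. \citet{kuchibhotla2018} derives expansions of smooth M-estimators from deterministic inequalities, also under equality constraints. \citet{spokoiny2024} gives dimension-free expansions when the random part of the criterion is linear in the parameter. We take from this work the plan of separating a deterministic expansion from a bound on one random vector. Our contribution is the reduction of the HGFM to that form.

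The second concerns constraints. In fixed dimension, replacing a constraint set by its tangent approximation is classical \citep{chernoff1954,geyer1994,shapiro2000}. So is viewing the estimator in an overparameterized structural model as a function of sample moments \citep{shapiro1986}. The use of the truncated singular value decomposition (SVD) as a smooth map onto matrices of fixed rank is familiar in optimization \citep{absil2012}. We check that its derivative bounds do not depend on $N$.

The third supplies the estimator. \citet{lee2004} develops QMLE theory for spatial autoregressions, where the score is a linear-quadratic form in the errors, and \citet{pu2025} apply QMLE to reduced-rank spatio-temporal models. Because our dates are independent, the only fact we need about quadratic forms is the moment inequality of \citet{whittle1960}.

Section~\ref{sec:model} sets out the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix. Conditions, theorems, and the corollary carry the same numbers as in \citet{zhang2026}; the two propositions are specific to this paper.

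\section{The Model and Methodology}\label{sec:model}

This section recalls the setting, in a notation that treats the global and local components alike.

\subsection{Hierarchical Group Factor Model}

There are $S$ groups, of sizes $N_1,\ldots,N_S$ adding up to $N$. The matrices $\bZ_{s,t-1}\in\mathbb R^{K\times N_s}$ are nonrandom, and $\bZ_{t-1}=(\bZ_{1,t-1},\ldots,\bZ_{S,t-1})$. The numbers $K$ and $S$, the global rank $r_g$, and the local rank $r_l$ are fixed.

We index components by $j=0,\ldots,S$. For the global component, put $N_0=N$, $r_0=r_g$, $\bZ_{0,t-1}=\bZ_{t-1}$, $\bC_0=\bC_g$, and $\bU_0=(\mathbf B_1^\top,\ldots,\mathbf B_S^\top)^\top$. For $s\ge1$, put $r_s=r_l$ and $\bC_s=\bC_{l,s}$. Thus $\bU_j$ is $N_j\times r_j$ and $\bC_j$ is $r_j\times K$. With $\bA_j=\bU_j\bC_j$, model~\eqref{eq:model} reads
\[
\bS_t\bY_t=\ep_t,\qquad \bS_t=\bI-\bM_t,\qquad
\bM_t=\bA_0\bZ_{0,t-1}+\operatorname{bdiag}\{\bA_s\bZ_{s,t-1}\}_{s=1}^S,
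\]
where $\operatorname{bdiag}$ denotes a block-diagonal matrix. A superscript $0$ marks true values.

\subsection{Model Identifiability}

Let $\Gam_j=T^{-1}\sum_{t=1}^T\bZ_{j,t-1}\bZ_{j,t-1}^\top$. The constants in all conditions are positive, finite, and independent of $N$ and $T$.

\begin{condition}\label{c1}
For $s=1,\ldots,S$, the eigenvalues of $\Gam_s/N_s$ and of $(\Gam_0-\Gam_s)/(N-N_s)$ lie in $[c_Z,C_Z]$.
\end{condition}

\begin{condition}\label{c2}
For each $j$, $\bU_j^\top\bU_j=\bC_j\Gam_j\bC_j^\top=\bD_j$, a diagonal matrix with positive, strictly decreasing diagonal entries.
\end{condition}

To impose Condition~\ref{c2}, set $\bX_j=\bA_j\Gam_j^{1/2}$. Suppose that the $r_j$ largest eigenvalues of $\bX_j^\top\bX_j$ are positive and simple. Place their square roots in decreasing order in the diagonal matrix $\Lam_j$, and corresponding unit eigenvectors in the columns of $\bV_j$. Define
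\begin{equation}\label{eq:normalize}
\bU_j=\bX_j\bV_j\Lam_j^{-1/2},\qquad \bC_j=\Lam_j^{1/2}\bV_j^\top\Gam_j^{-1/2}.
\end{equation}
If $\bA_j$ has rank $r_j$, then $\bU_j\bC_j=\bA_j$, and \eqref{eq:normalize} is the SVD normalization of \citet{zhang2026}. The true factors have this form, since under Condition~\ref{c2} the product $(\bU_j\bD_j^{-1/2})\bD_j(\bD_j^{-1/2}\bC_j\Gam_j^{1/2})$ is a thin SVD of $\bX_j$. Signs are \emph{aligned} when each column of $\bU_j$ has nonnegative inner product with its true value.

We also apply \eqref{eq:normalize} when $\bA_j$ has larger rank. In that case $\bU_j\bC_j\Gam_j^{1/2}=\bX_j\bV_j\bV_j^\top$ is the truncation of $\bX_j$ to rank $r_j$.

\subsection{Quasi-maximum Likelihood Estimator}

Let $\ta\in\mathbb R^N$ hold the log-variances of the errors, let $\bPhi=\operatorname{diag}(e^{\tau_1},\ldots,e^{\tau_N})$, and write $\et=(\bA_0,\ldots,\bA_S,\ta)$. The QMLE is a local minimizer, over an admissible set $\cH(r_g,r_l)$, of
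\begin{equation}\label{eq:Q}
Q_T(\et)=\frac1{2N}\sum_{i=1}^N\tau_i-\frac1{NT}\sum_{t=1}^T\log|\det\bS_t|
+\frac1{2NT}\sum_{t=1}^T\bY_t^\top\bS_t^\top\bPhi^{-1}\bS_t\bY_t .
\end{equation}
Its factors are then obtained from \eqref{eq:normalize}. We write $Q=\E Q_T$.

\section{Theoretical Results}\label{sec:theory}

We state consistency first, then normality, and then rank selection. Throughout, $\|\cdot\|$ is the Euclidean norm of all entries, so it is the Frobenius norm for a matrix. The induced $q$-norm is $\|\cdot\|_q$. The letters $c$ and $C$ denote positive constants that may change between occurrences but do not depend on $N$, $T$, the date, or the unit.

\subsection{Average Consistency}

Estimation error is measured by $\|\et-\et^0\|_N^2=\sum_{j}\|\bA_j-\bA_j^0\|^2+N^{-1}\|\ta-\ta^0\|^2$.

\begin{condition}\label{c3}
The set $\cH(r_g,r_l)$ is compact and contains $\et^0$. At each of its points, $\operatorname{rank}(\bA_j)\le r_j$ for all $j$, every $\bS_t$ is invertible, and
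\begin{equation}\label{eq:bounds}
\sum_{j=0}^SN_j\|\bA_j\|^2\le C_A,\qquad \|\ta\|_\infty\le C_A,\qquad
\max_t\sum_{q\in\{1,\infty\}}\bigl(\|\bS_t\|_q+\|\bS_t^{-1}\|_q\bigr)\le C_S .
\end{equation}
\end{condition}

\begin{condition}\label{c4}
Each $\bA_j^0$ has rank $r_j$. The diagonal entries of $\bD_j^0$ lie in $[c_D,C_D]$ and are at least $c_{\mathrm{gap}}$ apart. The truth is uniformly interior to the restrictions other than rank: these restrictions are \eqref{eq:bounds}, and $\et^0$ satisfies them with a fixed positive margin.
\end{condition}

\begin{condition}\label{c5}
There are $S\ge2$ groups, and each ratio $N_s/N$ lies in $[c_{\mathrm{grp}},C_{\mathrm{grp}}]$.
\end{condition}

\begin{condition}\label{c6}
The entries of $\bZ_{t-1}$ are bounded in absolute value by $C_{\mathrm{char}}$. The errors $\varepsilon_{it}$ are independent over $i$ and $t$, with mean zero, variance $e^{\tau_i^0}$, and $\E|\varepsilon_{it}|^{4+\delta}\le C_\varepsilon$ for some $\delta>0$.
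\end{condition}

\begin{condition}\label{c7}
For every direction $\bv$ in the space of $\et$,
\[
c_H\|\bv\|_N^2\le\bv^\top\nabla^2Q(\et^0)\bv\le C_H\|\bv\|_N^2 .
\]
\end{condition}

Condition~\ref{c7} is the original eigenvalue condition on the scaled Hessian, written as a quadratic form. In Condition~\ref{c4} we have spelled out the phrase ``uniformly interior'' as a fixed margin. We use only one consequence of it: every $\et$ that obeys the rank bounds and $\|\et-\et^0\|_N\le c/N$ is admissible. This also holds if the phrase is read as providing a ball of fixed radius in $\|\cdot\|_N$ or in $\sqrt N\|\cdot\|_N$.

We work in the coordinates
\[
\bh=(\bX_0-\bX_0^0,\ldots,\bX_S-\bX_S^0,\ \ta-\ta^0)\in\mathbb R^{(2K+1)N},
\]
and identify $\et$ with $\bh$. By Conditions~\ref{c1} and~\ref{c5}, the eigenvalues of every $\Gam_j$ lie in $[cN,CN]$. Hence
\begin{equation}\label{eq:equiv}
cN\|\et-\et^0\|_N^2\le\|\bh\|^2\le CN\|\et-\et^0\|_N^2 .
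\end{equation}
Let $\cB=\{\|\bh\|\le\rho\}$, where $\rho\in(0,1]$ is a small constant. Call a map on $\cB$ \emph{uniformly smooth} if it is three times continuously differentiable, and its values and first three derivatives are bounded by $C$. Derivatives are measured in operator norm, as multilinear maps between Euclidean spaces. Finally, put
\[
F_T(\bh)=N\{Q_T(\et)-Q_T(\et^0)\},\qquad F=\E F_T,\qquad \bH=\nabla^2F(\mathbf 0).
\]

\begin{proposition}\label{p1}
Suppose that Conditions~\ref{c1}, \ref{c3}, and \ref{c5}--\ref{c7} hold, and that $\rho$ is small enough. There are a random vector $\ze$ and a nonrandom map $\phi$ such that
\begin{equation}\label{eq:decomp}
F_T(\bh)=F(\bh)+\ze^\top\phi(\bh),\qquad \|\phi(\bh)\|\le C\|\bh\|,\qquad \E\|\ze\|^2\le CN/T,
\end{equation}
both on $\cB$ and at every point satisfying \eqref{eq:bounds}. The maps $F$ and $\phi$ are uniformly smooth, $\nabla F(\mathbf 0)=\mathbf 0$, and the eigenvalues of $\bH$ lie in $[c,C]$.
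\end{proposition}

Near the truth, $F$ grows like $\|\bh\|^2$ and the random part is at most $C\|\ze\|\|\bh\|$. Comparing the two gives consistency.

\begin{theorem}\label{t1}
Suppose that Conditions~\ref{c1}, \ref{c3}, and \ref{c5}--\ref{c7} hold, and that $N,T\to\infty$ with $N=o(T)$. There is an estimator $\widehat\et\in\cH(r_g,r_l)$ that, with probability tending to one, is a local minimizer of $Q_T$ on this set, and that satisfies
\begin{equation}\label{eq:rate}
\|\widehat\et-\et^0\|_N^2=O_p(T^{-1}).
\end{equation}
\end{theorem}

From now on, $\widehat\et$ is \emph{any} estimator with the properties in Theorem~\ref{t1}. We next turn to its factors. Let $\pi$ be the map, written in the coordinates $\bh$, that replaces each $\bX_j$ by $\bX_j\bV_j\bV_j^\top$ and keeps $\ta$.

\begin{proposition}\label{p2}
Suppose that Conditions~\ref{c1}--\ref{c5} hold, and that $\rho$ is small enough. Then \eqref{eq:normalize} is defined throughout $\cB$. With aligned signs, the maps $\bU_j$, $\sqrt{N_j}\,\bC_j$, and $\pi$ are uniformly smooth. Every value of $\pi$ obeys the rank bounds, and $\pi$ fixes every point of $\cB$ that obeys them.
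\end{proposition}

\begin{corollary}\label{cor}
Suppose that Conditions~\ref{c1}--\ref{c7} hold and $N=o(T)$. The normalized, sign-aligned factors of $\widehat\et$ satisfy
\[
\sum_{j=0}^S\Bigl\{N_j^{-1}\|\widehat\bU_j-\bU_j^0\|^2+\|\widehat\bC_j-\bC_j^0\|^2\Bigr\}
+N^{-1}\|\widehat\ta-\ta^0\|^2=O_p(T^{-1}).
\]
\end{corollary}

\subsection{Asymptotic Normality}

A \emph{block} $\vt_m$ is a fixed row of some $\bU_j$, written as a column, or a fixed column of some $\bC_j$. Its dimension is $d_m=r_j$. Set $a_m=1$ in the first case and $a_m=\sqrt{N_j}$ in the second. By Proposition~\ref{p2}, $a_m\vt_m$ is a uniformly smooth function of $\bh$.

Let $\bJ_m$ be the Jacobian of $\vt_m$ at $\bh=\mathbf 0$, and let $\ga=\nabla F_T(\mathbf 0)$ be the score. Let the columns of $\Om$ be an orthonormal basis of the range of $\bP=\pi'(\mathbf 0)$, which is the tangent space of the rank constraints. Put $\bG=\Om(\Om^\top\bH\Om)^{-1}\Om^\top$. Under Conditions~\ref{c1}--\ref{c7} and $N=o(T^{1/2})$, Appendix~\ref{app:normal} proves the first-order expansion
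\begin{equation}\label{eq:expansion}
\sqrt T(\widehat\vt_m-\vt_m^0)=-\sqrt T\,\bJ_m\bG\ga+O_p\bigl(a_m^{-1}N/\sqrt T\bigr).
\end{equation}
Following \citet{zhang2026}, we define $\Sig_{m,N}$ as the covariance of the leading term:
\[
\Sig_{m,N}=T\,\bJ_m\bG\operatorname{Var}(\ga)\,\bG\bJ_m^\top .
\]

\begin{condition}\label{c8}
For each fixed block $m$, $a_m^2\Sig_{m,N}$ converges to a matrix with eigenvalues in $[c_\Sigma,C_\Sigma]$.
\end{condition}

\begin{theorem}\label{t2}
Suppose that Conditions~\ref{c1}--\ref{c8} hold, and that $N,T\to\infty$ with $N=o(T^{1/2})$. Then each fixed block of the normalized, sign-aligned estimator satisfies
\[
\Sig_{m,N}^{-1/2}\sqrt T(\widehat\vt_m-\vt_m^0)\xrightarrow{d}\mathcal N(\mathbf 0,\bI_{d_m}).
\]
\end{theorem}

\begin{remark}[The leading term does not depend on coordinates]
The inequalities behind Theorem~\ref{t1} and \eqref{eq:expansion} are deterministic, and they hold with any sufficiently small vector in place of $\ze$. They show that $-\bJ_m\bG\ga=-\bJ_m\bG\phi'(\mathbf 0)^\top\ze$ is the differential at $\ze=\mathbf 0$ of the estimator, viewed as a function of the centered sample moments. Linearizing in the factor parameters, subject to Condition~\ref{c2}, computes the same differential and hence the same $\Sig_{m,N}$.
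\end{remark}

\subsection{Rank Selection}

Let $\br^0=(r_g,r_l)$, and fix $k_{\max}$ with $\max(r_g,r_l)\le k_{\max}\le K$. For $\bk=(k_g,k_l)\in\{1,\ldots,k_{\max}\}^2$, let $\cH(\bk)$ be the admissible set with rank bounds $\bk$ and the restrictions \eqref{eq:bounds}. Call $\bk$ \emph{underfitted} if $k_g<r_g$ or $k_l<r_l$. Given estimators $\widehat\et_{\bk}\in\cH(\bk)$ and a penalty $g(N,T)$, let $\widehat\br$ minimize
\[
\operatorname{IC}(\bk)=2Q_T(\widehat\et_{\bk})+(k_g+k_l)g(N,T).
\]
If $\bk$ is not underfitted, then $\et^0\in\cH(\bk)$, and $\widehat\et_{\bk}$ is a local minimizer near $\et^0$, meaning any one with the rate \eqref{eq:rate}. Theorem~\ref{t1} supplies such a minimizer, because it does not require the rank bounds to be attained. If $\bk$ is underfitted, $\widehat\et_{\bk}$ may be any estimator in $\cH(\bk)$.

\begin{condition}\label{c9}
If $\bk$ is underfitted, then $2\{Q(\et)-Q(\et^0)\}\ge c_{\min}/N$ throughout $\cH(\bk)$.
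\end{condition}

\begin{theorem}\label{t3}
Suppose that Conditions~\ref{c1}, \ref{c3}--\ref{c7}, and \ref{c9} hold. Let $N,T\to\infty$ with $N=o(T)$, $Tg(N,T)\to\infty$, and $Ng(N,T)\to0$. Then $\Pr(\widehat\br=\br^0)\to1$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Under the conditions of \citet{zhang2026}, the HGFM criterion is a smooth function perturbed linearly by a vector of norm $O_p(\sqrt{N/T})$. This explains both growth conditions. Local consistency and rank selection use that this norm vanishes, which holds when $N=o(T)$. Normality uses that its square is $o_p(T^{-1/2})$, which holds when $N=o(T^{1/2})$. The latter condition also keeps the stability restrictions from binding.

Like the original results, ours concern local minimizers and a fixed number of characteristics. We make no claim that the growth conditions are necessary.

\appendix
\section{Proofs}

Put $\bxi_t=(\bPhi^0)^{-1/2}\ep_t$. Its entries are independent, with mean zero, variance one, and bounded moments of order $4+\delta$. For such a vector, Theorem~2 of \citet{whittle1960} gives, for every nonrandom square matrix $\bL$,
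\begin{equation}\label{eq:whittle}
\E\bigl|\bxi_t^\top\bL\bxi_t-\operatorname{tr}\bL\bigr|^p\le C\|\bL\|^p,\qquad 2\le p\le 2+\delta/2 .
\end{equation}

We use two rules of calculus.
\begin{enumerate}
\item[(a)] Sums and products of two uniformly smooth maps are uniformly smooth, since the Frobenius norm is submultiplicative. So are averages over $t$. By the chain rule, so is $\psi\circ f$, if $f$ is uniformly smooth and $\psi$ and its first three derivatives are bounded by $C$ on the range of $f$.
\item[(b)] Let $\bh_i\in\mathbb R^{2K+1}$ collect the coordinates of $\bh$ that belong to unit $i$. Let $f(\bh)=(f_i(\bh_i))_{i\le N}$, where $f_i(\mathbf 0)=\mathbf 0$ and the first three derivatives of $f_i$ are bounded by $C$ on $\{\|\bh_i\|\le\kappa\}$, with $\kappa\ge1$. The derivatives of $f$ obey the same bound on $\{\max_i\|\bh_i\|\le\kappa\}$, because $\sum_i\prod_{\ell}\|\bv_{\ell,i}\|^2\le\prod_{\ell}\|\bv_\ell\|^2$ for any directions $\bv_\ell$. Hence $\|f(\bh)\|\le C\|\bh\|$ on that convex set, and $f$ is uniformly smooth.
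\end{enumerate}

\subsection{Average Consistency}

\begin{proof}[Proof of Proposition~\ref{p1}]
The conditions, together with $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, give
\begin{equation}\label{eq:basic}
\|\Gam_j^{-1/2}\bZ_{j,t-1}\|\le C,\qquad \|(\bS_t^0)^{-1}\|_2\le C,\qquad
\|\bM_t-\bM_t^0\|\le C\sum_j\|\bX_j-\bX_j^0\| .
\end{equation}
Moreover, $\|\bX_j\|$ and $\|\ta\|_\infty$ are bounded on $\cB$ and wherever \eqref{eq:bounds} holds.

\emph{The random part.} Let unit $i$ belong to group $s$. Its residual is $(\bS_t\bY_t)_i=\mathbf b_i^\top\mathbf y_{it}$, where
\[
\mathbf y_{it}=\bigl(Y_{it},\ \Gam_0^{-1/2}\bZ_{0,t-1}\bY_t,\ \Gam_s^{-1/2}\bZ_{s,t-1}\bY_{s,t}\bigr)\in\mathbb R^{2K+1},
\]
and $\mathbf b_i$ consists of $1$ followed by this unit's rows of $-\bX_0$ and $-\bX_s$. By \eqref{eq:Q}, the identity in \eqref{eq:decomp} holds if $\ze$ and $\phi$ stack, over $i$, the entries of
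\[
\frac1T\sum_{t=1}^T\bigl(\mathbf y_{it}\mathbf y_{it}^\top-\E\,\mathbf y_{it}\mathbf y_{it}^\top\bigr)
\qquad\text{and}\qquad
\frac12\Bigl(e^{-\tau_i}\mathbf b_i\mathbf b_i^\top-e^{-\tau_i^0}\mathbf b_i^0\mathbf b_i^{0\top}\Bigr).
\]
Rule (b) gives the claims about $\phi$. Since $\bY_t=(\bS_t^0)^{-1}(\bPhi^0)^{1/2}\bxi_t$, \eqref{eq:basic} shows that each coordinate of $\mathbf y_{it}$ has the form $\mathbf a^\top\bxi_t$ with $\|\mathbf a\|\le C$. A product of two such coordinates has bounded variance by \eqref{eq:whittle}. As dates are independent, each of the $(2K+1)^2N$ entries of $\ze$ has variance at most $C/T$. Thus $\E\|\ze\|^2\le CN/T$.

\emph{The nonrandom part.} The standardized residual is $\bPhi^{-1/2}\bS_t\bY_t=\bW_t\bxi_t$, where
\begin{gather*}
\bW_t=\bPhi^{-1/2}\bS_t(\bS_t^0)^{-1}(\bPhi^0)^{1/2}=(\bI+\Del)(\bI-\bR_t),\\
\Del=\operatorname{diag}\bigl(e^{-(\tau_i-\tau_i^0)/2}-1\bigr),\qquad
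\bR_t=(\bPhi^0)^{-1/2}(\bM_t-\bM_t^0)(\bS_t^0)^{-1}(\bPhi^0)^{1/2}.
\end{gather*}
The map $\Del$ is uniformly smooth by (b). The map $\bR_t$ is linear in $\bh$, with bounded norm by \eqref{eq:basic}. So $\bW_t-\bI=\Del-\bR_t-\Del\bR_t$ is uniformly smooth and vanishes at $\mathbf 0$. Choose $\rho$ so that $\|\bW_t-\bI\|\le1/2$ on $\cB$. In particular, $\bS_t$ is invertible there. From \eqref{eq:Q},
\begin{equation}\label{eq:W}
F_T=\frac1T\sum_{t=1}^T\Bigl\{\frac{\|\bW_t\bxi_t\|^2-\|\bxi_t\|^2}2-\log|\det\bW_t|\Bigr\},
\qquad F=\frac1T\sum_{t=1}^T\psi(\bW_t),
\end{equation}
where $\psi(\bW)=(\|\bW\|^2-N)/2-\log|\det\bW|$.

Both $\psi$ and $\nabla\psi(\bW)=\bW-(\bW^{-1})^\top$ vanish at $\bI$. On $\{\|\bW-\bI\|\le1/2\}$ we have $\|\bW^{-1}\|_2\le2$. The formula $d(\bW^{-1})=-\bW^{-1}(d\bW)\bW^{-1}$ then bounds the first two derivatives of $\bW\mapsto\bW^{-1}$ by $4$ and $16$. Hence $\psi$ and its first three derivatives are bounded on this set by absolute constants. By (a), $F$ is uniformly smooth, and $\nabla F(\mathbf 0)=\mathbf 0$. The bounds on $\bH$ follow from Condition~\ref{c7} and \eqref{eq:equiv}.
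\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Proposition~\ref{p1}, $|F(\bh)-\bh^\top\bH\bh/2|\le C\|\bh\|^3$ on $\cB$. After reducing $\rho$, we obtain
\begin{equation}\label{eq:sandwich}
c\|\bh\|^2-C\|\ze\|\|\bh\|\le F_T(\bh)\le C\|\bh\|^2+C\|\ze\|\|\bh\|,\qquad \bh\in\cB .
\end{equation}
Let $\hh$ be a measurable minimizer of the continuous function $F_T$ on the compact set $\cB\cap\cH(r_g,r_l)$. This set contains $\mathbf 0$, so $F_T(\hh)\le0$. Therefore $\|\hh\|\le C\|\ze\|=O_p(\sqrt{N/T})$, which is \eqref{eq:rate} by \eqref{eq:equiv}. Since $N=o(T)$, we have $\|\hh\|<\rho$ with probability tending to one. On that event $\hh$ is a local minimizer on $\cH(r_g,r_l)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
The maps $\bX_j$ and $\bX_j^\top\bX_j$ are uniformly smooth. At $\bh=\mathbf 0$, the second is a symmetric $K\times K$ matrix whose nonzero eigenvalues are the diagonal entries of $(\bD_j^0)^2$. The matrices allowed by Condition~\ref{c4} form a compact set that does not depend on $N$ or $T$. On this set the $r_j$ largest eigenvalues are positive and simple.

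By the implicit function theorem, a simple eigenvalue of a symmetric matrix and its unit eigenvector, with either sign, are locally $C^\infty$ functions of the matrix \citep[Theorem~1]{magnus1985}. A finite cover of the compact set gives a common radius and common derivative bounds. By (a), $\bV_j$ and $\Lam_j^{\pm1/2}$ are uniformly smooth for small $\rho$, with signs continued from the true factors.

Since $\|\sqrt{N_j}\,\Gam_j^{-1/2}\|\le C$, rule (a) now applies to $\bU_j$, $\sqrt{N_j}\,\bC_j$, and $\bX_j\bV_j\bV_j^\top$, and so to $\pi$. The signs are aligned for small $\rho$, because $\|\bU_j-\bU_j^0\|\le C\rho$ and each column of $\bU_j^0$ has squared length at least $c_D$. Finally, $\bX_j\bV_j\bV_j^\top$ has rank $r_j$. If $\operatorname{rank}(\bX_j)\le r_j$, the columns of $\bV_j$ span the row space of $\bX_j$, so $\bX_j\bV_j\bV_j^\top=\bX_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
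With probability tending to one, $\hh\in\cB$. Uniformly smooth maps are $C$-Lipschitz, so by Proposition~\ref{p2} the left side is at most $C\|\hh\|^2/N=O_p(T^{-1})$.
\end{proof}

\subsection{Asymptotic Normality}\label{app:normal}

\begin{proof}[Proof of \eqref{eq:expansion} and Theorem~\ref{t2}]
Put $\omega=\|\hh\|+\|\ze\|$. By \eqref{eq:equiv}, \eqref{eq:decomp}, and \eqref{eq:rate}, $\omega=O_p(\sqrt{N/T})$.

\emph{Step 1: the first-order condition.} For $q\in\{1,\infty\}$, \eqref{eq:basic} gives
\[
\|\bS_t-\bS_t^0\|_q\le\sqrt N\,\|\bM_t-\bM_t^0\|\le C\sqrt N\,\|\bh\| .
\]
When $\sqrt N\|\bh\|$ is small, the Neumann series gives a bound of the same form for $\|\bS_t^{-1}-(\bS_t^0)^{-1}\|_q$. The other two quantities in \eqref{eq:bounds} differ from their true values by at most $C\|\bh\|$. By Condition~\ref{c4}, there is thus a constant $c_0\in(0,\rho)$ such that every $\bh$ obeying the rank bounds and $\sqrt N\|\bh\|<c_0$ is admissible.

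Now $\sqrt N\|\hh\|=O_p(N/\sqrt T)=o_p(1)$. We may therefore work on the event that $\hh$ is a local minimizer and $\sqrt N\|\hh\|<c_0$. For $\bh$ near $\hh$, the point $\pi(\bh)$ obeys the rank bounds and is near $\pi(\hh)=\hh$, so it is admissible. Hence $\hh$ is an unconstrained local minimizer of $F_T\circ\pi$, and
\begin{equation}\label{eq:foc}
\pi'(\hh)^\top\nabla F_T(\hh)=\mathbf 0,\qquad \pi(\hh)=\hh .
\end{equation}

\emph{Step 2: linearization.} Write $O(x)$ for a vector of norm at most $Cx$. By Proposition~\ref{p1}, $\ga=\phi'(\mathbf 0)^\top\ze$. The gradient $\nabla F_T(\hh)=\nabla F(\hh)+\phi'(\hh)^\top\ze$ is $O(\omega)$, and it equals $\bH\hh+\ga+O(\omega^2)$. By Proposition~\ref{p2}, $\pi(\mathbf 0)=\mathbf 0$ and $\|\pi'(\bh)-\bP\|_2\le C\|\bh\|$. So \eqref{eq:foc} becomes
\[
\bP^\top(\bH\hh+\ga)=O(\omega^2),\qquad \hh=\bP\hh+O(\omega^2).
\]
Differentiating $\pi\circ\pi=\pi$ at $\mathbf 0$ gives $\bP^2=\bP$, so $\bP\Om=\Om$. The definition of $\bG$ then gives $\bG\bP^\top=\bG$, $\bG\bH\bP=\bP$, and $\|\bG\|_2\le C$. Multiply the first relation by $\bG$ and use the second twice:
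\[
-\bG\ga=\bG\bH\hh+O(\omega^2)=\bG\bH\bP\hh+O(\omega^2)=\hh+O(\omega^2).
\]
Since $a_m\vt_m$ is uniformly smooth, $\|a_m\bJ_m\|_2\le C$ and
\[
a_m(\widehat\vt_m-\vt_m^0)=a_m\bJ_m\hh+O(\omega^2)=-a_m\bJ_m\bG\ga+O(\omega^2).
\]
As $\sqrt T\omega^2=O_p(N/\sqrt T)$, this proves \eqref{eq:expansion}.

\emph{Step 3: the limit.} By Condition~\ref{c8}, $\|\Sig_{m,N}^{-1/2}\|_2\le Ca_m$ for large $N$ and $T$. Fix a unit vector $\mathbf x\in\mathbb R^{d_m}$ and set $\bv=-\bG\bJ_m^\top\Sig_{m,N}^{-1/2}\mathbf x$. Then $\bv$ is nonrandom, $\|\bv\|\le C$, and
\[
\mathbf x^\top\Sig_{m,N}^{-1/2}\sqrt T(\widehat\vt_m-\vt_m^0)=\sqrt T\,\bv^\top\ga+o_p(1),
\qquad \operatorname{Var}(\sqrt T\,\bv^\top\ga)=1 .
\]
Let $\bL_t$ be the derivative of $\bW_t$ at $\mathbf 0$ in the direction $\bv$. Uniform smoothness of $\bW_t-\bI$ gives $\|\bL_t\|\le C$. Differentiating \eqref{eq:W} yields
\[
\sqrt T\,\bv^\top\ga=\frac1{\sqrt T}\sum_{t=1}^T\bigl(\bxi_t^\top\bL_t\bxi_t-\operatorname{tr}\bL_t\bigr).
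\]
The summands are independent and centered. By \eqref{eq:whittle} with $p=2+\delta/2$, the Lyapunov ratio is at most $CT^{1-p/2}=CT^{-\delta/4}\to0$. The sum therefore converges in distribution to $\mathcal N(0,1)$. The Cram\'er--Wold device completes the proof.
\end{proof}

\subsection{Rank Selection}

\begin{proof}[Proof of Theorem~\ref{t3}]
There are finitely many candidates. It suffices to show that, for each $\bk\ne\br^0$,
\begin{equation}\label{eq:ic}
N\{\operatorname{IC}(\bk)-\operatorname{IC}(\br^0)\}
=2F_T(\hh_{\bk})-2F_T(\hh_{\br^0})+(k_g+k_l-r_g-r_l)Ng(N,T)
\end{equation}
is positive with probability tending to one.

For every $\bk$ that is not underfitted, including $\br^0$, \eqref{eq:rate} and \eqref{eq:sandwich} give $F_T(\hh_{\bk})=O_p(N/T)$. If such a $\bk$ differs from $\br^0$, the last term of \eqref{eq:ic} is at least $Ng(N,T)$. It dominates because $Tg(N,T)\to\infty$.

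Now let $\bk$ be underfitted, and let $\bh\in\cH(\bk)$. Denote by $w_{it}$ the length of row $i$ of $\bW_t$. Hadamard's inequality $|\det\bW_t|\le\prod_iw_{it}$ and the bound $\log w\le w-1$ give
\[
\psi(\bW_t)\ge\sum_{i=1}^N\Bigl(\frac{w_{it}^2-1}2-\log w_{it}\Bigr)\ge\frac12\sum_{i=1}^N(w_{it}-1)^2 .
\]
By \eqref{eq:bounds} and \eqref{eq:basic}, the quantities $\|\ta\|_\infty$, $\|\bX_j\|$, and $\|\bR_t\|$ are bounded. Thus $\|\bW_t-(\bI+\Del)\|\le C$, and comparing row lengths gives $\sum_i(w_{it}-1-\Delta_{ii})^2\le C$. It follows that $\|\Del\|^2\le4\psi(\bW_t)+C$. Also $|\tau_i-\tau_i^0|\le C|\Delta_{ii}|$. Averaging over $t$, we obtain $\|\bh\|^2\le C\{1+F(\bh)\}$.

Condition~\ref{c9} says that $F(\bh)\ge c_{\min}/2$, so this implies $\|\bh\|\le CF(\bh)$. By \eqref{eq:decomp}, with probability tending to one,
\[
F_T(\bh)\ge(1-C\|\ze\|)F(\bh)\ge c_{\min}/4\qquad\text{for all }\bh\in\cH(\bk).
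\]
The other two terms of \eqref{eq:ic} are $o_p(1)$, since $N=o(T)$ and $Ng(N,T)\to0$.
\end{proof}

\end{document}
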